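\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{D_{\mathrm{TV}}}

\title{\bf How Much Can the Lower Ranks Hurt?\\ A Short Proof of Painsky's\\ Rank Aggregation Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $m$ algorithms are ranked on $n$ independent datasets, and that we wish to estimate the probability that each of them wins on a new one. Painsky proposed a weighted count of the top $K$ positions, and bounded its worst-case total variation risk by a maximum over a simplex of $K$ variables. In this work we give a short proof of this theorem. By resampling the winner of a single dataset, we show that the lower ranks do no more harm than adding a constant vector to the weighted win frequencies. The bound then follows from the binomial variance and the Cauchy--Schwarz inequality. The same argument removes one term from each summand of the original bound, and shows that the bound holds with no restriction on the weights.
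\end{abstract}

\section{Introduction}\label{intro}

A benchmark study tells us more than who won. Consider two algorithms with the same number of wins, where one is otherwise the runner-up and the other is otherwise last. It is tempting to give the former a better chance on the next dataset. Yet an algorithm may finish second very often and almost never finish first. If we reward the lower ranks, how large an error do we risk?

Painsky \cite{painsky} studied this question for estimators that assign a fixed weight to each of the top $K$ positions. The main theorem of that paper \cite[Theorem 2]{painsky} bounds their expected total variation (TV) error over all ranking distributions. It assumes that the weights are non-increasing, and that the weight of a win is at least roughly $1-1/\sqrt{8n}$. Its proof takes second moments first, and then maximizes the resulting expression over the columns of a doubly stochastic matrix.

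In this work we avoid this maximization by simplifying the estimator before taking any moments. The key fact is that the winner of a dataset holds no other position on that dataset. This allows us to replace all the lower-rank counts with a constant vector, without decreasing the risk. What remains is a sum of absolute deviations of binomial variables. The proof is self-contained, and it gives a smaller bound which is valid for all weights.

\section{Related Work}\label{related}

Standard tools for comparing algorithms over many datasets, such as average ranks and rank tests, are surveyed by Dem\v{s}ar \cite{demsar}. The \textit{proportion of wins}, reported for example by Fern\'andez-Delgado et al.\ \cite{fernandez}, is the maximum likelihood estimator (MLE) of the win probability. Its risk is at most $\sqrt{(m-1)/n}$, by the binomial variance and the Cauchy--Schwarz inequality \cite[Theorem 1]{han}. Our proof ends with a version of this classical calculation.

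The \textit{weighted rank estimator} is due to Painsky \cite{painsky}, and we know of no other proof of its risk bound. That proof begins with a bias--variance decomposition which involves all $K$ rank counts. It relaxes the constraints on the matrix of position probabilities, and enlarges the objective to make it convex in the lower-rank columns. The Birkhoff--von Neumann theorem then reduces these columns to partial permutation matrices. Finally, the objective is shown to be concave in the first column, so that $m-K+1$ of its coordinates may be merged. The enlargement adds a term to every summand, and the concavity requires the condition on the top weight. Our proof of the bound uses no moments of the lower-rank counts, no matrices, and neither of the two curvature properties. We do owe to \cite{painsky} the insight that the extremal case has fixed algorithms in positions $2,\dots,K$. Concavity is also a separate assertion of Painsky's theorem, and we verify it at the end by the same second-derivative test as in \cite{painsky}.

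Our reduction combines familiar \textit{comparison arguments}. Bounding a convex function of an average through one of its identically distributed terms is a device of Hoeffding \cite[Section 5]{hoeffding}. Replacing one observation with an independent copy is standard in Efron--Stein inequalities \cite{steele}. The principle that negative dependence makes a sum less dispersed appears in Dhaene and Denuit \cite{dhaene} for mutually exclusive risks, and in Shao \cite{shao} for negatively associated variables. We prove the instance we need directly, and rely on none of these results.

\section{Definitions and Problem Statement}\label{defs}

Let $X_1,\dots,X_n$ be independent rankings (permutations) of $m$ algorithms, with a common distribution $P$. We write $X_i(k)$ for the algorithm in position $k$ on dataset $i$. Let $\Delta_m$ be the probability simplex in $\mathbb{R}^m$, and let $e_1,\dots,e_m$ be the standard basis. The win probability vector $p\in\Delta_m$ and the count vector of position $k$ are given by
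$$p_j=\mathbb{P}\big(X_1(1)=j\big),\qquad r^{(k)}=\sum_{i=1}^n e_{X_i(k)}.$$
Fix $1\le K\le m$ and non-random weights $w\in\Delta_K$, with the convention that $w_k=0$ for $k>K$. The MLE and the weighted rank estimator are
$$\hat p^{ml}=\frac1n r^{(1)},\qquad \hat p^w=\frac1n\sum_{k=1}^K w_k r^{(k)}.$$
As in \cite{painsky}, we normalize the TV distance as $\TV(p,\hat p)=\|p-\hat p\|_1$. Our goal is to bound the risk $\E\TV(p,\hat p^w)$ uniformly in $P$. Throughout, we denote
$$a=1-w_1=\sum_{k=2}^K w_k,\qquad c=\frac{w_1^2}{n},\qquad M=m-K+1.$$

\section{The Data Independent Bounds}\label{results}

We start with the case where only winners and runners-up are counted. Here, there is a bound in closed form, which is proved in Section \ref{proof1}.

\begin{theorem}\label{T1}
Let $K=2$. For every $P$ and every $w\in\Delta_2$,
$$\E\TV(p,\hat p^w)\le\sqrt m\,\sqrt{2a^2+c}.$$
\end{theorem}

This implies \cite[Theorem 1]{painsky}, where the second radicand is the larger quantity $2a^2+c+a^2/n$. The latter equals $((2n+2)a^2-2a+1)/n$, so it is minimized at $a=1/(2n+2)$, as stated there.

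We now turn to the main result. For $d\ge0$ and $t\in\Delta_K$, define
\begin{equation}\label{F}
F_d(t)=\sum_{j=1}^{K-1}\sqrt{(at_j-w_{j+1})^2+ct_j+d}\;+\;\sqrt{a^2t_K^2+Mct_K+M^2d}.
\end{equation}

\begin{theorem}\label{T2}
For every $P$, every $w\in\Delta_K$ and every $d\ge 0$,
\begin{equation}\label{main}
\E\TV(p,\hat p^w)\le\max_{t\in\Delta_K}F_0(t)\le\max_{t\in\Delta_K}F_d(t).
\end{equation}
If, in addition, $d\le c$ and
\begin{equation}\label{cond}
w_1\ge\frac{8n-\sqrt{8n}}{8n-1},
\end{equation}
then $F_d$ is concave on $\Delta_K$, so that maximizing it is a convex problem.
\end{theorem}

The proof is given in Section \ref{proof2}. Painsky's main theorem \cite[Theorem 2]{painsky} is the special case $d=w_2^2/n$, under the assumptions $w_1\ge\dots\ge w_K$ and (\ref{cond}). Notice that $d\le c$ in this case, so both the bound and the convexity assertion are covered. Theorem \ref{T2} further shows that the bound needs neither assumption, and that $d$ may be replaced with zero.

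Let us examine the sharper bound. By the subadditivity of the square root and the Cauchy--Schwarz inequality, $F_0(t)\le 2a+\sqrt{mc}$. On the other hand, the risk is exactly $2a$ when $P$ is concentrated on a single ranking. Hence, for all weights, $\max_tF_0(t)$ exceeds the worst-case risk by at most $w_1\sqrt{m/n}$.

The bound is also easy to minimize. For a fixed $w_1$, the function $\max_tF_0(t)$ is convex in $(w_2,\dots,w_K)$, as a maximum of convex functions. It is symmetric in these weights, since we may permute $t_1,\dots,t_{K-1}$ along with them. Averaging over permutations shows that it is smallest when $w_2=\dots=w_K$. Thus, only $w_1$ is left to be tuned.

\section{Proofs}\label{proofs}

Both theorems rest on the following comparison with an add-constant estimator.

\begin{proposition}\label{prop}
For every $P$ and $w\in\Delta_K$, there is a non-random rearrangement $b$ of the vector $(w_2,\dots,w_K,0,\dots,0)\in\mathbb{R}^m$ such that
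\begin{equation}\label{key}
\E\|\hat p^w-p\|_1\le\E\|w_1\hat p^{ml}+b-p\|_1\le\sum_{j=1}^m\sqrt{(ap_j-b_j)^2+cp_j}.
\end{equation}
\end{proposition}

\begin{proof}
Let $S=w_1\hat p^{ml}-p$ and $Z_i=\sum_{k=2}^K w_ke_{X_i(k)}$, so that $\hat p^w-p=\frac1n\sum_{i}(S+Z_i)$. Since $S$ is symmetric in the datasets, these $n$ terms are identically distributed. By the triangle inequality,
\begin{equation}\label{average}
\E\|\hat p^w-p\|_1\le\E\|S+Z_1\|_1.
\end{equation}
Define $S'$ in the same way as $S$, but with $X_1$ replaced by a fresh independent draw from $P$. Then $S'$ is distributed as $S$ and is independent of $Z_1$. Further,
\begin{equation}\label{swap}
\|S+Z_1\|_1-\|S\|_1\le\|S'+Z_1\|_1-\|S'\|_1,
\end{equation}
as we check coordinate by coordinate. At the original winner $j=X_1(1)$, the vector $Z_1$ vanishes, so both sides contribute zero. Any other algorithm $j$ can only gain a win from the resampling. Hence $S_j\le S'_j$, which suffices because $s\mapsto|s+z|-|s|$ is non-decreasing for every $z\ge0$.

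Taking expectations in (\ref{swap}) gives $\E\|S+Z_1\|_1\le\E\|S'+Z_1\|_1$. By independence, the right-hand side is a weighted average of $\E\|S+b\|_1$ over the possible values $b$ of $Z_1$. Choosing the $b$ with the largest term and using (\ref{average}), we obtain the first inequality in (\ref{key}).

Finally, $r^{(1)}_j$ is binomial with parameters $n$ and $p_j$. Therefore, $S_j+b_j$ has mean $b_j-ap_j$ and variance $cp_j(1-p_j)\le cp_j$. The second inequality now follows from $\E|Y|\le\sqrt{\E Y^2}$.
\end{proof}

\subsection{A proof for Theorem \ref{T1}}\label{proof1}

For $K=2$ we have $\|b\|_2=a$. Since $p$ and $b$ are non-negative, $\|ap-b\|_2^2\le a^2\|p\|_2^2+\|b\|_2^2\le2a^2$. Thus, the $m$ radicands in (\ref{key}) sum to at most $2a^2+c$, and the Cauchy--Schwarz inequality completes the proof. \qed

\subsection{A proof for Theorem \ref{T2}}\label{proof2}

Relabel the algorithms so that $b=(w_2,\dots,w_K,0,\dots,0)$ in Proposition \ref{prop}. Define $t\in\Delta_K$ by $t_j=p_j$ for $j<K$ and $t_K=\sum_{j=K}^mp_j$. The first $K-1$ summands in (\ref{key}) are those of $F_0(t)$. By the Cauchy--Schwarz inequality, the remaining $M$ summands add up to
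$$\sum_{j=K}^m\sqrt{p_j}\,\sqrt{a^2p_j+c}\;\le\;\sqrt{t_K}\,\sqrt{a^2t_K+Mc},$$
and the right-hand side is the last summand of $F_0(t)$. Since $F_0\le F_d$, this proves (\ref{main}).

It remains to verify the concavity. The threshold in (\ref{cond}) equals $\sqrt{8n}/(\sqrt{8n}+1)$, so (\ref{cond}) gives $c>0$ and $c\ge8a^2$. Each summand of (\ref{F}) has the form $\sqrt{Q(x)}$, where $x$ is a coordinate of $t$ and
$$Q(x)=(ax-\beta)^2+Lcx+L^2d,\qquad 0\le\beta\le a,\quad L\ge1.$$
Using $d\le c$, the discriminant of $Q$ satisfies
$$D=L^2c^2-4a\beta Lc-4a^2L^2d\;\ge\; L^2c\,(c-8a^2)\;\ge\;0.$$
For $x>0$ we have $Q(x)>0$ and
$$\big(\sqrt Q\big)''=\frac{2QQ''-(Q')^2}{4Q^{3/2}}=-\frac{D}{4Q^{3/2}}\le0.$$
By continuity, every summand is concave on $[0,1]$. Hence $F_d$ is concave on $\Delta_K$. \qed

\section{Conclusions}

In expected TV distance, the lower ranks do no more harm than a constant bonus given to $K-1$ fixed algorithms. This comparison reduces Painsky's theorem to the usual analysis of the MLE. It also shows that the additional terms $w_2^2/n$ and the restrictions on the weights are not needed for the risk bound. Like the original theorem, our result concerns weights that are chosen in advance. It does not cover the leave-one-out weights of \cite{painsky}, for which a finite-sample guarantee would be a natural next step.

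\end{document}
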